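\documentclass{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{hyperref}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\diag}{diag}
\providecommand{\abs}[1]{\lvert#1\rvert}
\providecommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\eps}{\varepsilon}
\newcommand{\head}[1]{\par\vspace{2ex}\textbf{#1}}

\begin{document}
\title{Note on eigenvalue gaps which are not maximized at extreme points.}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Let $S_n[a,b]$ be the set of real symmetric $n\times n$ matrices with entries in $[a,b]$. By a theorem of Biborski, every matrix maximizing the spread $\lambda_1-\lambda_n$ on this set is an $\{a,b\}$-matrix. We show that for each fixed $k\geq2$ and all large $n$ there are intervals on which \emph{no} $\{a,b\}$-matrix maximizes $\lambda_k-\lambda_n$. For $k=2$ the interval $[-3.1,\pi]$ works for all large $n$. For a single eigenvalue we settle all orders: $\lambda_k$ has an $\{a,b\}$-maximizer on every interval if and only if $k=1$ or $(n,k)=(3,2)$. For fixed $k$, large $n$ and suitable intervals, every maximizer of $\lambda_k$ has at least $\lceil\sqrt k\,\rceil-1$ entries strictly between $a$ and $b$.
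\end{abstract}

\section{Introduction}
For a real symmetric matrix $A$ of order $n$, with eigenvalues $\lambda_1(A)\geq\dots\geq\lambda_n(A)$, consider the gaps
\begin{equation}\tag{1}
s_{n,k}(A)=\lambda_k(A)-\lambda_n(A).
\end{equation}
The first of them, $s_{n,1}$, is the spread of Mirsky \cite{Mir}. We write $S_n[a,b]$, where $a<b$, for the set of symmetric matrices with entries in $[a,b]$. Its extreme points are the matrices with entries in $\{a,b\}$. The vector of ones is $e$, and $J=ee^T$. The matrix $E_{ij}$ has ones at $(i,j)$ and $(j,i)$ and zeros elsewhere, and $\langle X,Y\rangle=\tr(XY)$. Since eigenvalues are positively homogeneous, it is enough to study the sets
\begin{equation}\tag{2}
V_n(t)=S_n[t-1,t+1]=\{B+tJ:\ B\in S_n[-1,1]\},
\end{equation}
where $[a,b]$ corresponds to $t=(a+b)/(b-a)$.

Zhan \cite{Zhan} found the extremal values of $\lambda_1$ and $\lambda_n$ on $S_n[a,b]$, and asked for those of the spread and of the intermediate eigenvalues. The maximal spread is attained at some extreme point \cite{Zhan,FX}, and Biborski \cite[Theorem 5]{Bib} showed that it is attained nowhere else. The reduction to extreme points underlies the computer proofs in \cite{CCGSS}; see \cite{BRTU,LU} for the interval $[0,1]$. Other gaps and intermediate eigenvalues have been studied mostly for graphs and sign matrices, which are extreme points by definition \cite{Nik06,Nik15,BLL,STW}. If each entry has its own interval, extreme points still give the maximum of $\lambda_1$ and the minimum of $\lambda_n$ \cite{Hertz}, but examples in \cite{HDT} show that they need not give the ranges of the other eigenvalues. Those examples use different intervals for different entries. For one common interval, the only example we know of is the maximum of $\lambda_n$, which for $a<0<b$ is attained only at $bI$ \cite{Zhan}.

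This note asks how far Biborski's theorem extends beyond the spread. It holds for all linear combinations of eigenvalues with nonincreasing, nonconstant coefficients (\textbf{Proposition 1}). Our main result, \textbf{Theorem 8}, is that for fixed $k\geq2$ and large $n$ even the existence of one extreme maximizer fails for $s_{n,k}$. It fails on an open set of parameters $t$, which may depend on $n$ but has measure bounded below. In \textbf{Theorem 10} we find all pairs $(n,k)$ for which the maximum of $\lambda_k$ is attained at an extreme point for every interval. \textbf{Theorem 12} gives, for large $n$ and suitable intervals, a lower bound on the number of entries that must lie strictly inside the interval. The last section gives explicit intervals for $k=2$.

We never compute the maxima. The main idea is that $\lambda_k$ is forced to be a multiple eigenvalue of a maximizer. At an extreme point $B+tJ$ a multiple eigenvalue cannot move with $t$, whereas the maximum does.

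\section{The maximal values of spectral functions on \texorpdfstring{$S_n[a,b]$}{Sn[a,b]}.}
This section contains what remains true of Biborski's theorem, and a lemma on the dependence of the maxima on the interval.

\head{Definition 1.} \textit{An entry of $A\in S_n[a,b]$ is interior if it belongs to $(a,b)$. A maximizer of a function on $S_n[a,b]$ is extreme if it has no interior entry.}

\vspace{2ex}
With $k$ fixed, a \emph{leading space} of $A$ is the span of orthonormal eigenvectors for $\lambda_1(A),\dots,\lambda_k(A)$. For $B=(b_{ij})\in S_n[-1,1]$ and $t\geq0$ we have
\begin{equation}\tag{3}
\lambda_i(B)\leq\lambda_i(B+tJ)\leq\lambda_i(B)+tn,\qquad \sum_i\lambda_i(B)^2\leq n^2 .
\end{equation}
For symmetric $K$ and any $t$, the matrix $B+tJ$ maximizes $\langle K,\cdot\rangle$ on $V_n(t)$ if and only if
\begin{equation}\tag{4}
b_{ij}K_{ij}=\abs{K_{ij}}\quad\text{for all }i,j.
\end{equation}
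We also use three elementary facts.
\begin{itemize}
\item[(A)] If the quadratic form of $A-\lambda I$ is nonnegative on a $k$-dimensional space $U$, then $\lambda_k(A)\geq\lambda$. The inequality is strict if $U\cap\ker(A-\lambda I)=0$. (Intersect $U$ with the span of eigenvectors for $\lambda_k,\dots,\lambda_n$.)
\item[(B)] If a form $M$ is positive semidefinite and a form $X$ is positive definite on the null space of $M$, then $M+\eps X$ is positive definite for small $\eps>0$.
\item[(C)] A multiple eigenvalue of $B+tJ$ is an eigenvalue of $B$, since it has an eigenvector orthogonal to $e$.
\end{itemize}

The first proposition extends \cite[Theorem 5]{Bib}. Commutation takes the place of the common eigenvectors used there.

\head{Proposition 1.} \textit{Let $c_1\geq\dots\geq c_n$ and $c_1>c_n$. Every maximizer of $f=\sum_i c_i\lambda_i$ on $S_n[a,b]$ is extreme.}

\begin{proof}
By Ky Fan's principle, $f(X)$ is the maximum of $\langle K,X\rangle$ over symmetric $K$ with eigenvalues $c_1,\dots,c_n$. An optimal $K$ commutes with $X$, as one sees by differentiating along its orthogonal conjugates. Let $A$ be a maximizer and let $K$ be optimal for $A$. Then $A$ maximizes $\langle K,\cdot\rangle$, so an interior entry of $A$ gives a zero entry of $K$.

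Whenever $K_{ij}=0$, choose $\eps\neq0$ with $A+\eps E_{ij}\in S_n[a,b]$. The matrix $K$ is optimal for $A+\eps E_{ij}$ too, so it commutes with $E_{ij}$. Hence $K_{ii}=K_{jj}$ and $K_{il}=0$ for all $l\neq i$. Applying this again to each pair $(l,i)$ shows that $K$ is scalar, contrary to $c_1>c_n$.
\end{proof}

Without convexity a weaker statement survives. It follows from a standard dimension count (compare \cite{Pat}).

\head{Proposition 2.} \textit{Let $c\in\{0,1\}$. Some maximizer of $\lambda_k-c\lambda_n$ on $S_n[a,b]$ has at most $\binom{k+1}2-1$ interior entries on or above the diagonal.}

\begin{proof}
Let $A$ be a maximizer, let the columns of $Q$ be an orthonormal basis of a leading space, and let $v$ be a unit eigenvector for $\lambda_n(A)$. The matrices $A'\in S_n[a,b]$ for which $Q^T(A'-A)Q$ is a scalar matrix $\theta(A')I$ form a polytope, cut from a cube by $\binom{k+1}2-1$ equations. On this polytope
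$$\lambda_k(A')-c\lambda_n(A')\geq\lambda_k(A)+\theta(A')-c\,v^TA'v,$$
with equality at $A$. A vertex which maximizes the affine right-hand side is the required matrix.
\end{proof}

From now on $k\geq2$ and $c\in\{0,1\}$. Put
$$F_n^c(t)=\max\{\lambda_k(A)-c\lambda_n(A):\ A\in V_n(t)\}.$$
By Weyl's inequalities, $F_n^c$ is Lipschitz with constant $n$.

\vspace{2ex}
\textit{Example 1.} This is a sign version of a construction of Brooks, Linz and Lu \cite[Section 4]{BLL}. The matrix $W=2(I_{k+1}\oplus0_k)-J$, of order $2k+1$, has the eigenvalue $2$ with multiplicity $k$. It also has the eigenvalue $-2k$, with eigenvector $(k,\dots,k,k+1,\dots,k+1)^T$. Let $h$ be a sign vector of length $2\lfloor n/(4k+2)\rfloor$ with sum zero, and pad $W\otimes hh^T$ with zeros to order $n$. The result annihilates $e$, so its nonzero eigenvalues survive the addition of $tJ$. Thus, for all $t$,
\begin{equation}\tag{5}
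F_n^1(t)\geq\frac{2k+2}{2k+1}\,n-4k-4 .
\end{equation}

\head{Lemma 3.} \textit{Fix $k\geq2$, $c\in\{0,1\}$ and $t>0$. There is $\eta>0$ such that $F_n^c(t)\geq F_n^c(0)+\eta n$ for all large $n$.}

\begin{proof}
We delete a few rows and columns which matter in only one direction of the leading space, and repair that direction with the term $tJ$.

Let $B$ attain $F_n^c(0)$. Put $M=B/n$, $\lambda=\lambda_k(M)$, $\mu=-\lambda_n(M)$ and $L=2k+2$. In this proof the inner product is $(f,g)=\frac1n\sum f_ig_i$, and implied constants depend only on $k$ and $t$. We have $\lambda,\mu\leq1$. For large $n$, (5) gives $\lambda\geq1/L$, and also $\mu\geq1/L$ if $c=1$.

Let $U$ be a leading space. If $c=1$, let $v$ be a unit eigenvector for $-\mu$; if $c=0$, put $v=0$. Since $\norm{Mf}_\infty\leq\norm f$, the coordinates of $v$ and of every unit vector of $U$ are at most $L$ in modulus.

Define $x_i\in U$ by $(u,x_i)=u_i$ for $u\in U$, so that $\norm{x_i}\leq L$. By Markov's inequality, at least $n/(2L+1)$ indices satisfy $v_i^2\leq1+\lambda/2$. Cover the ball of radius $L$ in $U$ by balls of radius $1/4$. We obtain $\delta_0=\delta_0(k)>0$ and $w\in U$, with $\norm w\leq L$, such that at least $\delta_0n$ of these indices satisfy $\norm{x_i-w}\leq1/4$. Let $D$ consist of $\delta n$ of them, where $\delta\leq\min\{\delta_0,t/(4L^4)\}$ is small. Write $f=f_D+f'$, with $f_D$ supported on $D$ and $f'$ off $D$.

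Let $u\in U$ be a unit vector and let $N=M-\lambda I$. Then
$$(u',Nu')=(u,Nu)-2(u_D,Nu)+(u_D,Mu_D)-\lambda\norm{u_D}^2 .$$
Here $Nu\in U$, $(u,Nu)\geq\norm{Nu}^2$ and $\abs{(u_D,Nu)}\leq\delta L^2\norm{Nu}$. So the first two terms add up to at least $-\delta^2L^4$. The third term is at least $-\delta^2L^2$. Finally, $u_i^2\leq2(u,w)^2+1/8$ on $D$. Together with the same expansion for $v$, this gives
\begin{equation}\tag{6}
\begin{aligned}
(u',(M-\lambda I)u')&\geq-2\delta(u,w)^2-\lambda\delta/8-O(\delta^2),\\
(v',(M+\mu I)v')&\leq c\mu\delta(1+\lambda/2)+O(\delta^2).
\end{aligned}
\end{equation}

Delete the rows and columns of $B$ indexed by $D$, and repeat each remaining index $l\geq1/\delta$ times. This gives a matrix $B'$ of order $n'=l(1-\delta)n$. Repeat the coordinates of $u'$ and $v'$ in the same way, and normalize the inner product by $ln$. Since $\abs{w_i}\leq L^2$, there is a sign vector $s$ whose mean over the copies of each $i$ is within $\delta$ of $w_i/L^2$. As $w\perp v$, we get $(s,v')=O(\delta)$ and $(s,u')=(u,w)/L^2+O(\delta)$. Hence
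\begin{equation}\tag{7}
t(s,u')^2\geq\frac{t(u,w)^2}{2L^4}-O(\delta^2)\geq2\delta(u,w)^2-O(\delta^2).
\end{equation}
Conjugation by $\diag(s)$ takes $B'+tss^T$ into $V_{n'}(t)$. Test this matrix on the vectors $u'$ and, if $c=1$, on $v'$. Their norms are $1-O(\delta)$, so (6) and (7) give
\begin{align*}
\frac{F_{n'}^c(t)}{n'}&\geq\frac{\lambda(1-\delta/8)+c\mu\bigl(1-\delta(1+\lambda/2)\bigr)}{1-\delta}-O(\delta^2)\\
&\geq\frac{F_n^c(0)}n+\frac{3\delta}{8L}-O(\delta^2).
\end{align*}
Take $\delta\in[\delta_1/2,\delta_1]$, with $\delta_1$ small and independent of $n$. Then, for some $\eta>0$ and all large $n$,
$$\sup_{d\geq k}\frac{F_d^c(t)}d\geq\frac{F_n^c(0)}n+2\eta .$$
It remains to note that $F_n^c(t)/n$ tends to this supremum, as in \cite{Nik06}. Indeed, for $A\in V_d(t)$ the matrix $A\otimes J_{\lfloor n/d\rfloor}$ is a principal submatrix of an element of $V_n(t)$. So $F_n^c(t)\geq\lfloor n/d\rfloor F_d^c(t)$ by interlacing.
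\end{proof}

\head{Corollary 4.} \textit{Fix $k\geq2$, $c\in\{0,1\}$ and $t_0>0$. There is $\eta>0$ such that, for all large $n$ and every finite family $\mathcal H$ of continuous nonincreasing functions, the open set
$$\{t\in(0,t_0):\ F_n^c(t)\neq h(t)\text{ for all }h\in\mathcal H\}$$
has measure at least $\eta$.}

\begin{proof}
At almost every point where $F_n^c=h$ we have $(F_n^c)'=h'\leq0$. Elsewhere $(F_n^c)'\leq n$ almost everywhere. Integrate over $(0,t_0)$ and apply \textbf{Lemma 3}.
\end{proof}

\section{The maximal gap \texorpdfstring{$\lambda_k-\lambda_n$ on $S_n[a,b]$}{on Sn[a,b]}.}
We first show that, for small $t\geq0$ and large $n$, an extreme maximizer of $s_{n,k}$ cannot have a simple $k$-th eigenvalue. Such a maximizer would have nearly the threshold structure known for the spread \cite[Lemma 2.1]{BRTU}, and matrices with this structure lose to Example 1. Put
$$\beta_2=1.187,\qquad \beta_k=1+\frac{3k-2}{2(2k-1)^2}\quad(k\geq3).$$
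Then $\beta_k<\frac{2k+2}{2k+1}$; for $k\geq3$ this is the inequality $2k^2-7k+4>0$.

\head{Lemma 5.} \textit{Let $2\leq k\leq d$, and let $x,y\in\mathbb R^d$ satisfy $x_ix_j\neq y_iy_j$ for all $i,j$. The matrix $T=(\sgn(x_ix_j-y_iy_j))$ satisfies}
$$\max\{\lambda_k(T),0\}+\max\{-\lambda_d(T),0\}\leq\beta_kd .$$

\begin{proof}
Put $r_i=(x_i+y_i)/(x_i-y_i)$, and order the indices so that $\abs{r_i}$ is nondecreasing. Since
$$2(x_ix_j-y_iy_j)=(x_i-y_i)(x_j-y_j)(r_i+r_j),$$
$T$ is similar to the matrix $(\sgn r_{\max(i,j)})$. So the nonzero eigenvalues of $T/d$ are those of an integral operator on $L^2[0,1]$ with kernel $\sigma(\max(\xi,\xi'))$, where $\sigma$ is a step function with values $\pm1$.

We study such an operator on any interval $[0,\ell]$ by means of the Pr\"ufer angle. For an eigenfunction $f$ with eigenvalue $\lambda>0$, put
$$p(\xi)=\int_0^\xi f+\int_\xi^\ell\sigma f,\qquad q(\xi)=\int_0^\xi f-\int_\xi^\ell\sigma f .$$
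The eigenvalue equation says that $\lambda f=p$ where $\sigma=1$, and $\lambda f=-q$ where $\sigma=-1$. Thus
$$(p',q')=\begin{cases}(0,\,2p/\lambda),&\sigma=1,\\(-2q/\lambda,\,0),&\sigma=-1,\end{cases}\qquad p(0)=-q(0),\quad p(\ell)=q(\ell).$$
Conversely, a nonzero solution of this problem gives the eigenfunction $(p+q)'/2$. In particular, positive eigenvalues are simple. The argument $\theta$ of $(p,q)$, normalized by $\theta(0)=-\pi/4$, satisfies $\theta'=\frac2\lambda\cos^2\theta$ where $\sigma=1$ and $\theta'=\frac2\lambda\sin^2\theta$ where $\sigma=-1$.

For this initial value problem, $\theta(\ell)$ is a continuous, strictly increasing function of $1/\lambda$, starting from $-\pi/4$. Hence the $r$-th largest positive eigenvalue, if it exists, is characterized by $\theta(\ell)=\pi/4+(r-1)\pi$. To pass between consecutive odd multiples of $\pi/4$, the angle needs an interval of length at least
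$$\frac\lambda2\int_{-\pi/4}^{\pi/4}\frac{d\theta}{\cos^2\theta}=\lambda .$$
There are $2r-1$ such passages, so
\begin{equation}\tag{8}
\lambda_r\leq\ell/(2r-1).
\end{equation}

Return to $\ell=1$. Write $\lambda_r=\lambda_r(T)/d$ and $\mu=\max\{-\lambda_d,0\}\leq1$. We may assume $\lambda_k>0$, and then $\lambda_1^2+\dots+\lambda_k^2+\mu^2\leq1$. For $k\geq3$, (8) gives
$$\lambda_k+\mu\leq1+\lambda_k-\tfrac k2\lambda_k^2\leq\beta_k ,$$
because the middle expression increases for $\lambda_k\leq1/k$.

Let $k=2$. For $\lambda=\lambda_2$, choose $\xi_1<\xi_2$ with $\theta(\xi_1)=\pi/4$ and $\theta(\xi_2)=3\pi/4$, so that $\xi_2-\xi_1\geq\lambda_2$. The boundary conditions hold on $[0,\xi_1]$ and on $[\xi_2,1]$. Hence $\lambda_2$ is an eigenvalue of the compression of the operator to each of these intervals. By Ky Fan's principle, the two largest eigenvalues of the compression to their union add up to at least $2\lambda_2$. That compression is an operator of the same type, with $\ell\leq1-\lambda_2$. Its first eigenvalue is at most $\lambda_1$, and by (8) its second is at most $(1-\lambda_2)/3$. Therefore $3\lambda_1-7\lambda_2+1\geq0$. Adding one tenth of this expression and using the Cauchy--Schwarz inequality, we get
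$$\lambda_2+\mu\leq0.1+0.3\lambda_1+0.3\lambda_2+\mu\leq0.1+\sqrt{1.18}<\beta_2 .$$
\end{proof}

For a maximizer of the spread, the numbers $u_iu_j-v_iv_j$ formed from the two eigenvectors never vanish \cite[Corollary 6]{Bib}. That argument needs convexity. The next lemma is a substitute for it.

\head{Lemma 6.} \textit{Let $\abs t<1$ and $2\leq k<n$. Let $A=B+tJ$ be an extreme maximizer of $s_{n,k}$ on $V_n(t)$ for which $\lambda_k(A)$ is simple. Then deleting at most $3k$ rows of $B$, and the corresponding columns, leaves a matrix of the form in \textbf{Lemma 5}.}

\begin{proof}
Let $U$ be the leading space, and let $u,v$ be unit eigenvectors for $\lambda_k(A)$ and $\lambda_n(A)$. The function $X\mapsto\lambda_k(X)-v^TXv$ is at most $s_{n,k}(X)$, with equality at $A$. So it is maximized at $A$, and its gradient $K=uu^T-vv^T$ satisfies (4).

Let $\Gamma$ be the set of unordered pairs $\{i,j\}$, with $i=j$ allowed, for which $K_{ij}=0$. Let $\mathcal C$ be the cone of symmetric $X$ supported on $\Gamma$ such that $Xu\perp U$ and $b_{ij}X_{ij}\leq0$ for all $i,j$. We claim that
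\begin{equation}\tag{9}
Xu=Xv=0\quad\text{for all }X\in\mathcal C .
\end{equation}
For small $\eps>0$ we have $A+\eps X\in V_n(t)$. The form of $A+\eps X-\lambda_k(A)I$ on $U$ is positive semidefinite, with null space $\mathbb Ru$. By (A), $\lambda_k$ does not decrease, and it increases if $Xu\neq0$. Also $v^TXv=u^TXu-\langle K,X\rangle=0$. So $\lambda_n$ does not increase, and it decreases if $Xv\neq0$. Maximality of $A$ now gives (9).

Let $\Gamma_0$ be the union of the supports of the elements of $\mathcal C$. It is the support of some $X_0\in\mathcal C$. Tucker's theorem \cite{Tuc} states that a subspace of $\mathbb R^m$ and its orthogonal complement contain nonnegative vectors whose sum is strictly positive. Apply it to the matrices supported on $\Gamma$ with $Xu\perp U$, in the coordinates $-b_{ij}X_{ij}$. It gives $w\in U$ with $b_{ij}(u_iw_j+u_jw_i)>0$ on $\Gamma\setminus\Gamma_0$. For $x=u+\eps w$, with $\eps>0$ small, we get
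$$b_{ij}(x_ix_j-v_iv_j)>0\quad\text{for all }\{i,j\}\notin\Gamma_0 .$$
It remains to find at most $3k$ indices meeting every pair in $\Gamma_0$.

If $X$ is supported on $\Gamma_0$ and $Xu\perp U$, then $X_0+\eps X\in\mathcal C$ for small $\eps$, so $Xu=Xv=0$ by (9). Hence the map $\Phi(X)=(Xu,Xv)$ has rank at most $k$ on the symmetric matrices supported on $\Gamma_0$.

Put $Z=\{i:u_i=v_i=0\}$. The matrix equal to $-A$ in the rows and columns indexed by $Z$, and zero elsewhere, annihilates $u$. Since $\abs t<1$, it belongs to $\mathcal C$, and all pairs meeting $Z$ lie in $\Gamma_0$. Fix $j$ with $u_j\neq0$. The vectors $E_{ij}u$, $i\in Z$, are independent, so $\abs Z\leq k$.

Now take a maximal family of disjoint pairs in $\Gamma_0$ which avoid $Z$. The corresponding $\Phi(E_{ij})$ are nonzero and have disjoint supports, so there are at most $k$ of these pairs. Their elements, together with $Z$, are the required indices.
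\end{proof}

Fix $t_k\in(0,1)$ with $\beta_k+t_k<\frac{2k+2}{2k+1}$. For $k=2$ we take $t_2=1/100$.

\head{Corollary 7.} \textit{Fix $k\geq2$. For all large $n$ and all $t\in[0,t_k]$, the $k$-th eigenvalue of any extreme maximizer of $s_{n,k}$ on $V_n(t)$ is multiple.}

\begin{proof}
Suppose it is simple. The entries of $B$ deleted in \textbf{Lemma 6} form a matrix of Frobenius norm at most $\sqrt{6kn}$. By (3) and \textbf{Lemma 5},
$$F_n^1(t)\leq s_{n,k}(B)+tn\leq(\beta_k+t_k)n+2\sqrt{6kn}.$$
For large $n$ this contradicts (5).
\end{proof}

The main result follows.

\head{Theorem 8.} \textit{Fix $k\geq2$ and $t_0>0$. There is $\eta>0$ such that for every large $n$ there is an open set $G_n\subset(0,t_0)$, of measure at least $\eta$, with the following property. If $(a+b)/(b-a)\in G_n$, then no extreme point of $S_n[a,b]$ maximizes $\lambda_k-\lambda_n$.}

\begin{proof}
We may assume $t_0\leq t_k$. Let $\mathcal H$ consist of the functions $t\mapsto\theta-\lambda_n(B+tJ)$, where $B$ is a symmetric sign matrix of order $n$ and $\theta$ is an eigenvalue of $B$. This is a finite family of continuous nonincreasing functions. If $t\in(0,t_0)$ admits an extreme maximizer, then $F_n^1(t)=h(t)$ for some $h\in\mathcal H$, by \textbf{Corollary 7} and (C). Apply \textbf{Corollary 4}.
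\end{proof}

Replacing $A$ by $-A$ gives the same conclusion for $\lambda_1-\lambda_{n+1-k}$, with $-G_n$ in place of $G_n$.

\section{The maximal \texorpdfstring{$k$-th eigenvalue on $S_n[a,b]$}{k-th eigenvalue on Sn[a,b]}.}
For a single eigenvalue we can treat every order. Biborski's proof rests on the strict monotonicity of the maximum in $n$ \cite[Lemma 4]{Bib}. We need strict monotonicity in $k$. For $1\leq k\leq n-1$, let $\gamma_k$ be the maximum, over $B\in S_n[-1,1]$, of the $k$-th eigenvalue of the compression of $B$ to $e^\perp$. The matrix $2I-J$ shows that $\gamma_k\geq2$.

\head{Lemma 9.} \textit{For $2\leq k\leq n-1$ we have $\gamma_k<\gamma_{k-1}$.}

\begin{proof}
Suppose that $\gamma_k=\gamma_{k-1}=\gamma$, and let $B$ attain $\gamma_k$. Let $U\subset e^\perp$ be a leading space of its compression, and let $U_0$ be the part of $U$ belonging to the eigenvalue $\gamma$. Then $\dim U_0\geq2$. Let $\mathcal K$ be the set of nonzero positive semidefinite matrices with range in $U_0$ which satisfy (4). We prove the following statement by induction on $i$.
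\begin{quote}
$(P_i)$ For every $w\in\mathbb R^n$ there is $K\in\mathcal K$ whose first $i$ rows vanish and which satisfies $Kw=0$.
\end{quote}
Since $(P_n)$ is absurd, this proves the lemma.

No difference $B'-B$, with $B'\in S_n[-1,1]$, is positive definite on $U_0\cap w^\perp$. Otherwise, by (B), the form $B+\eps(B'-B)-\gamma I$ would be positive definite on a subspace of $U$ of dimension at least $k-1$, giving $\gamma_{k-1}>\gamma$. By the minimax theorem, there is a positive semidefinite $K$ of trace one, with range in $U_0\cap w^\perp$, such that $\langle K,B'-B\rangle\leq0$ for all $B'$. This is $(P_0)$.

Assume $(P_{i-1})$, and let
$$C=\{z\in\mathbb R^n:\ b_{ij}z_j\geq0\text{ whenever }j\neq i\text{ and }\abs{b_{ij}}=1\}.$$
We claim that $C+U_0^\perp=\mathbb R^n$. If not, some $u\neq0$ has nonnegative inner product with the whole of this convex cone. Then $u\in U_0$, $u_i=0$ and $b_{ij}u_j=\abs{u_j}$ for all $j$. Write $Bu=\gamma u+\zeta e$. Row $i$ gives $\zeta=\sum_j\abs{u_j}$, so $\gamma u_l=(Bu)_l-\zeta\leq0$ for every $l$. Since $u\perp e$, we get $u=0$, a contradiction.

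The $i$-th coordinate is unrestricted in $C$. So, given $w$, there is $z\in C$ with $z_i=1$ and $w-z\in U_0^\perp+\mathbb Re_i$, where $e_i$ is the coordinate vector. By $(P_{i-1})$, choose $K\in\mathcal K$ with $Kz=0$ and with its first $i-1$ rows zero. Then
$$0=(Kz)_i=K_{ii}+\sum_{j\neq i}K_{ij}z_j ,$$
and every term is nonnegative by (4). Hence $K_{ii}=0$, so $Ke_i=0$ and $Kw=0$. This is $(P_i)$.
\end{proof}

\head{Theorem 10.} \textit{Let $1\leq k\leq n$. If $k=1$ or $(n,k)=(3,2)$, then $\lambda_k$ has an extreme maximizer on $S_n[a,b]$ for all $a<b$. In every other case there is a nonempty open set of $t$ for which $\lambda_k$ has no extreme maximizer on $V_n(t)$.}

\begin{proof}
For $k=1$ use convexity. The maximum over the finitely many extreme points is continuous in $t$, as is $F_n^0$. So for the negative statement it is enough to find one $t$.

We begin with an observation. Suppose that $\lambda=F_n^0(t)$ is transcendental and is attained at an extreme point $A=B+tJ$. Then $\lambda$ is not an eigenvalue of $B$. It is therefore a simple eigenvalue of $A$, with eigenvector $u=(\lambda I-B)^{-1}e$. Each coordinate of $(zI-B)^{-1}e$ is a rational function over $\mathbb Q$, asymptotic to $1/z$ at infinity. So no coordinate of $u$ vanishes. The gradient of $\lambda_k$ at $A$ is a positive multiple of $uu^T$. As in \cite[Theorem 1]{HDT}, condition (4) gives
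\begin{equation}\tag{10}
A=ss^T+tJ,\qquad s=\sgn u .
\end{equation}

\textit{Case 1: $3\leq k\leq n-1$.} As $t\to-\infty$, the number $\lambda_k(B+tJ)$ tends monotonically to the $k$-th eigenvalue of the compression of $B$ to $e^\perp$. As $t\to+\infty$, it tends to the $(k-1)$-th. By Dini's theorem the convergence is uniform in $B$. So the nondecreasing function $F_n^0$ has limits $\gamma_k$ and $\gamma_{k-1}$, and by \textbf{Lemma 9} it takes a positive transcendental value. There an extreme maximizer would have $k\geq3$ positive eigenvalues, while its rank is at most two by (10).

\textit{Case 2: $k=2$, $n\geq4$.} By (3), $F_n^0(0)\leq n/\sqrt2$. Two diagonal blocks of twos show that $F_n^0(1)\geq n-1>n/\sqrt2$. So $F_n^0(t)$ is transcendental for some $t\in(0,1)$. By (10), an extreme maximizer would be similar to the positive matrix $J+tss^T$, for which $(\abs{u_i})$ is a positive eigenvector with eigenvalue $\lambda_2$. This contradicts Perron's theorem.

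\textit{Case 3: $k=n\geq2$} (see \cite{Zhan}). We have $\lambda_n(A)\leq\tr(A)/n\leq b$, with equality throughout only for $A=bI$. If $a<0<b$, this matrix belongs to $S_n[a,b]$ and is not extreme.

\textit{Case 4: $(n,k)=(3,2)$.} Let $a>0$ and $A\in S_3[a,b]$. An eigenvector $u$ for $\lambda=\lambda_2(A)$ is orthogonal to the Perron vector. So we may assume that $u_1>0\geq u_2,u_3$ and $y=-u_2-u_3>0$. The first row of $Au=\lambda u$, and the sum of the other two, give
$$(b-\lambda)u_1\geq ay,\qquad(2b-\lambda)y\geq2au_1 .$$
Hence $\lambda$ is at most the smaller root of $(b-z)(2b-z)=2a^2$. This root is the second eigenvalue of
$$\left[\begin{array}{ccc}b&a&a\\a&b&b\\a&b&b\end{array}\right].$$
This settles $t>1$, and continuity gives $F_3^0(1)=2$. For $t\leq1$ we then have $F_3^0(t)\leq2$, with equality at the extreme point $(2I-J)+tJ$.
\end{proof}

To count interior entries we need a lower bound on the multiplicity of the optimal eigenvalue. For minimizers of convex eigenvalue functions, multiplicity bounds were given by Pataki \cite{Pat}. The bound below comes instead from the eigenvalue equation.

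\head{Lemma 11.} \textit{Let $0\leq t<1$, let $A=B+tJ$ maximize $\lambda_k$ on $V_n(t)$, and let $m$ be the multiplicity of $\lambda=\lambda_k(A)$. Then $m\lambda\geq n-k+1$.}

\begin{proof}
We have $\lambda>0$, because $I\in V_n(t)$. Let $U$ be a leading space and let $U_0=U\cap\ker(A-\lambda I)$. For a set $Z$ of indices, let $R(Z)$ be the space of vectors of $U_0$ which vanish on $Z$. Choose $Z$ minimal under inclusion subject to
\begin{equation}\tag{11}
n-\abs Z\leq\lambda\dim R(Z).
\end{equation}
This is possible, since the full index set satisfies (11). It is enough to show that $\abs Z<k$, so suppose $\abs Z\geq k$.

Put $R=R(Z)$ and $Q=U_0\cap R^\perp$. Let $\mathcal L$ be the space of symmetric $X$, supported on the pairs meeting $Z$, with $XR\perp U$. We claim that some $X\in\mathcal L$ satisfies
\begin{equation}\tag{12}
X\text{ is positive definite on }Q,\qquad b_{ij}X_{ij}<0\ \text{ if }i\in Z,\ \abs{b_{ij}}=1 .
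\end{equation}

Suppose not. Separating a subspace from an open convex cone, we obtain symmetric matrices $P$ and $N$, not both zero, with $P-N\perp\mathcal L$. Here $P$ is positive semidefinite with range in $Q$, while $N$ is supported on the pairs meeting $Z$ and satisfies (4).

The space $\mathcal L^\perp$ is spanned by the matrices whose rows indexed by $Z$ vanish, together with the matrices $rw^T+wr^T$, where $r\in R$ and $w\in U$. So for $i\in Z$ the $i$-th rows of $N$ and $P$ differ by an element of $R$. Thus the $i$-th row of $N$ lies in $U_0$, and $N_{ij}=P_{ij}$ for $i,j\in Z$. The eigenvalue equation for that row gives
\begin{equation}\tag{13}
\lambda P_{ii}=\sum_j\bigl(\abs{N_{ij}}+tN_{ij}\bigr),\qquad i\in Z .
\end{equation}
If $P=0$, then (13) forces $N=0$. So $P\neq0$, and since $Q\cap R=0$, the set $Y=\{i\in Z:P_{ii}>0\}$ is nonempty.

For $i,j\in Y$ put $g_{ij}=P_{ij}/\sqrt{P_{ii}P_{jj}}$. This is a positive semidefinite matrix with unit diagonal. Divide (13) by $P_{ii}$, sum over $i\in Y$, and discard the nonnegative terms with $j\notin Y$. Using $P_{ii}^{-1}+P_{jj}^{-1}\geq2(P_{ii}P_{jj})^{-1/2}$, we obtain
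$$\lambda\abs Y\geq\sum_{i,j\in Y}\bigl(\abs{g_{ij}}+tg_{ij}\bigr)\geq\sum_{i,j\in Y}g_{ij}^2\geq\frac{\abs Y^2}{\rank P}.$$
Thus $\abs Y\leq\lambda\rank P$. The space $R(Z\setminus Y)$ contains both $R$ and the range of $P$, so $Z\setminus Y$ satisfies (11). This contradicts minimality and proves the claim.

The restrictions to $Z$ of the vectors of $U$ form a space of dimension at most $k-\dim R$. Since $\abs Z\geq k$, there are $\dim R$ independent vectors $w_l$ supported on $Z$ and orthogonal to $U$. If $(r_l)$ is an orthonormal basis of $R$, then $\sum_l(r_lw_l^T+w_lr_l^T)$ belongs to $\mathcal L$ and is injective on $R$. Adding a small generic multiple of it, we may assume that the matrix $X$ in (12) is injective on $R$.

For small $\eps>0$ we have $A+\eps X\in V_n(t)$. By (B), the form of $A+\eps X-\lambda I$ on $U$ is positive semidefinite, with null space $R$. No nonzero vector of $R$ lies in the kernel of this matrix. By (A), $\lambda_k(A+\eps X)>\lambda$, a contradiction.
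\end{proof}

\head{Theorem 12.} \textit{Fix $k\geq2$ and $t_0>0$. There is $\eta>0$ such that, for every large $n$, the following holds for all $t$ in an open subset of $(0,t_0)$ of measure at least $\eta$. Every maximizer of $\lambda_k$ on $V_n(t)$ has at least $\lceil\sqrt k\,\rceil-1$ interior entries on or above the diagonal.}

\begin{proof}
Put $q=\lceil\sqrt k\,\rceil$, and decrease $t_0$ so that $(q-1)(k^{-1/2}+t_0)<1$. Let $0<t<t_0$. By (3), $\lambda=F_n^0(t)\leq(k^{-1/2}+t_0)n$. So for large $n$, \textbf{Lemma 11} shows that $\lambda$ has multiplicity at least $q$ in every maximizer.

Suppose that a maximizer has at most $q-2$ interior entries on or above the diagonal. Deleting at most $q-2$ rows and the corresponding columns removes them all, and by interlacing $\lambda$ remains a multiple eigenvalue. By (C), $\lambda$ is an eigenvalue of a sign matrix of order at most $n$. Apply \textbf{Corollary 4} to these finitely many constants.
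\end{proof}

So for $c=0$ the bound in \textbf{Proposition 2} cannot be replaced by one independent of $k$. We have not determined its true order, which lies between $\sqrt k$ and $k^2$.

\section{The case \texorpdfstring{$k=2$}{k=2} on explicit intervals.}
For $k=2$ one interval serves for all large orders.

\head{Corollary 13.} \textit{Let $t=(a+b)/(b-a)$ be transcendental, and let $n$ be large in terms of $t$. If $0<t<1$, then $\lambda_2$ has no extreme maximizer on $S_n[a,b]$. If $0<t<1/100$, then neither has $\lambda_2-\lambda_n$.}

\begin{proof}
Let $A=B+tJ$ be an extreme maximizer of $\lambda_2-c\lambda_n$ on $V_n(t)$, and let $\lambda=\lambda_2(A)$. We first check that $\lambda$ is multiple. For $c=1$ this is \textbf{Corollary 7}. For $c=0$, interlacing and (3) give $\lambda_1(B)\geq\lambda$ and $\lambda_2(B)\geq\lambda-tn$. Since $\lambda_1(B)^2+\lambda_2(B)^2\leq n^2$, we get $\lambda<n-1$ for large $n$, and \textbf{Lemma 11} applies. By (C), $\lambda$ is algebraic.

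Suppose that $Au=\lambda u$ and $e^Tu=1$. Then $(\lambda I-B)u=te$. So the system $(\lambda I-B)y=e$ is solvable, and it has a solution $y$ with algebraic coordinates. But
$$1=e^Tu=y^T(\lambda I-B)u=t\,y^Te,$$
which is impossible for transcendental $t$.

Hence the whole eigenspace is orthogonal to $e$, and $\lambda$ is a multiple eigenvalue of $B$. Thus $\lambda_2(B)\geq\lambda$, while $\lambda_n(B)\leq\lambda_n(A)$. This gives $F_n^c(0)\geq F_n^c(t)$, contrary to \textbf{Lemma 3}.
\end{proof}

For example, for all large $n$, no extreme point maximizes $\lambda_2$ on $S_n[-1,\pi]$, and none maximizes $\lambda_2-\lambda_n$ on $S_n[-3.1,\pi]$. We expect the same failure when both ends of the gap are moved inwards.

\head{Conjecture.} \textit{Fix positive integers $p,q$ with $(p,q)\neq(1,1)$. For every large $n$ there is an interval $[a,b]$ such that $\lambda_p-\lambda_{n+1-q}$ has no extreme maximizer on $S_n[a,b]$.}

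\vspace{2ex}
\textbf{Theorem 8} proves this when $p=1$ or $q=1$. We leave the case $p,q\geq2$ open.

\end{document}
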